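# Active Learning for Decision Trees: A Short Proof with Sharper Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Soltani Moakhar, Laoaron, Ghahremani, Banihashem and Hajiaghayi (2026) showed that polylogarithmically many label queries suffice to find a $(1+\epsilon)$-approximate decision tree on a grid, provided no root-to-leaf path tests a coordinate twice. We give a short, elementary proof in two parts. First, one count of corner boxes bounds the **disagreement coefficient**. Second, minimizing the sample error over balls of halving radius gives the **multiplicative error guarantee**. The proof uses no VC theory, confidence intervals or stopping rule. For trees of depth $d$ on $n$ points, it lowers the dependence on $n$ from $\ln^{2d+2}n$ to $\ln^{d+1}n$. We also give short proofs of their lower bound on the coefficient and of the guarantees for their own algorithm.

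## 1 Introduction

An active learner sees $n$ unlabeled points and pays for each label it requests. The labels are arbitrary. The goal is a *$(1+\epsilon)$-approximate* classifier, one that makes at most $1+\epsilon$ times as many mistakes as the best member of a class $H$. The learner does not know this optimal number of mistakes, and estimating it may cost $\Omega(n)$ labels.

Soltani Moakhar et al. (2026), hereafter [SM], study this problem on the grid $[w]^D$, where $n=w^D$. Their class, which we call $H_d$, consists of the decision trees of depth at most $d$ in which no path tests a coordinate twice. Their main theorem (their Corollary 1.3) finds a $(1+\epsilon)$-approximate tree with probability greater than $1-\delta$ using

$$
O\!\left(\ln^{2d+2}(n)\Big(2^d(d+\ln D)d+\ln\tfrac1\delta\Big)+\frac{\ln^{2d}(n)}{\epsilon^2}\Big(2^d(d+D)\ln\tfrac{\ln^d n}{\epsilon}+\ln\tfrac1\delta\Big)\right)\tag{1}
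$$

queries. Their proof bounds the disagreement coefficient $\theta$ through an auxiliary class of "line trees". It then analyzes a two-phase elimination algorithm, using VC uniform convergence and a separate estimate of the VC dimension of trees.

Our proof needs none of these tools. Its first part is a direct bound on $\theta$.

**Theorem 1.1.** *Let $w\ge2$ and $1\le d\le D$. The disagreement coefficient of $H_d$ on $[w]^D$ satisfies*

$$
\frac{(\ln w)^{d-1}}{2\,(d-1)!}\;\le\;\theta\;\le\;4^d\binom Dd(1+\ln w)^{d-1}.
$$

*In particular, $\theta=O(\ln^d n)$ and $\theta\ge\frac c2(\ln n-c')^{d-1}$, where $c=2^{-D}/(d^{d-1}d!)$ and $c'=D\ln4$.*

The last sentence is Theorem 1.1 of [SM]. For fixed $d$ and $D$, the display shows that the true order is $\ln^{d-1}n$.

The second part is an algorithm that repeats one step a fixed number of times.

**Theorem 1.2.** *Let $H$ be any class on $n$ points, with disagreement coefficient $\theta$, and let $K=\lfloor\log_2n\rfloor+1$. With probability greater than $1-\delta$, Algorithm 1 returns a $(1+\epsilon)$-approximate member of $H$. Its number of queries is at most*

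$$
K\left\lceil\frac{800\,\theta}{\epsilon^2}\ln\frac{K|H|}{\delta}\right\rceil .
$$

Counting the trees then gives the main theorem in a stronger form.

**Corollary 1.3 (Main theorem).** *For every labeling of $[w]^D$, with probability greater than $1-\delta$, Algorithm 1 returns a $(1+\epsilon)$-approximate tree in $H_d$. It uses*

$$
O\!\left(\frac{\ln^{d+1}n}{\epsilon^2}\,\ln\frac{eD}{\delta}\right)
$$

*queries.*

Since $d+1\le2d$, this is bounded, up to a constant, by the second term of (1) alone. All implied constants in this paper are absolute.

In summary, the paper contains:

- A proof of the main theorem from first principles, with a smaller query bound (Sections 3.2, 4.1 and 4.2).
- Matching powers of $\ln n$ in the upper and lower bounds on $\theta$.
- A short proof that the algorithm of [SM] itself satisfies (1) and their general Theorem 1.2 (Section 4.3). All three results in their introduction are therefore recovered.

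## 2 Related Works

**Disagreement Coefficient of Decision Trees:** The coefficient is due to Hanneke (2007). Balcan et al. (2010) studied active learning of trees under the continuous uniform distribution, and Wiener et al. (2015) treated rectangles under product densities. The closest work is [SM]. Splitting by leaf, coordinates and directions comes from their proof, and corner boxes and harmonic sums appear in one case of their line-tree analysis. We observe that this case, applied directly to two leaves, proves the whole upper bound. Our lower bound uses their witness trees, with one integral in place of their orthant decomposition and divisor-sum asymptotics.

**Multiplicative Error in Classification:** Ailon et al. (2012) iterate empirical risk minimization to reach error $(1+O(\epsilon))$ times the optimum, plus additive terms that can be made negligible on a finite pool. Their bound is already linear in $\theta$. Each of their iterations builds a weighted estimator from logarithmically many strata and relies on relative VC approximations, whereas ours takes one uniform sample. Tao (2025) obtains multiplicative guarantees for monotone classifiers. The algorithm of [SM] adds a stopping test to elimination in the style of $A^2$ (Balcan et al., 2006).

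**Optimization over Shrinking Balls:** Halving a search radius is familiar from margin-based active learning (Balcan et al., 2007). Juditsky and Nesterov (2014) allow the optimum to leave the ball and bound the later losses by a geometric series. Ramdas and Singh (2013) carried this idea to threshold learning under Tsybakov noise. Section 4.2 adapts their argument, with the triangle inequality replacing the convexity or noise assumption. Lemma 4.1 is the standard Bernstein-type calculation of disagreement-based learning (see Hanneke, 2014).

## 3 Disagreement Coefficient in Decision Trees

### 3.1 Formal Definitions

Let $S$ be a set of $n\ge3$ points with hidden labeling $y:S\to\{0,1\}$. Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$. We identify classifiers that agree on $S$, so $H$ is finite, and we assume $|H|\ge2$.

**Definition 3.1 (Distance, Error and Ball).** Let $\operatorname{dist}(g,h)$ be the *number* of points of $S$ at which $g$ and $h$ differ. Put

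$$
\operatorname{err}(h)=\operatorname{dist}(h,y),\qquad B(h,r)=\{g\in H:\operatorname{dist}(g,h)\le r\}.
$$

Fix a classifier $h^*\in H$ of least error, and write $\eta=\operatorname{err}(h^*)$.

**Definition 3.2 (Disagreement Region and Coefficient).** For $V\subseteq H$, let $\operatorname{DIS}(V)$ be the set of points at which the members of $V$ are not unanimous. Put

$$
\theta=\sup_{h\in H,\ r>0}\frac{|\operatorname{DIS}(B(h,r))|}{r}.
$$

This is the coefficient of [SM], written with counts instead of fractions. It lies between $1$ and $n$.

For trees, $S=[w]^D$ with $w\ge2$, and each internal node compares one coordinate with a threshold. We assume $1\le d\le D$. If $d>D$, then $H_d=H_D$, so the bound $\theta=O(\ln^dn)$ and all query bounds follow from the case $d=D$. The lower bound needs $d\le D$, as does its proof in [SM].

### 3.2 An Upper Bound by Counting Corners

Two trees that disagree at a point also disagree on a whole corner of a box, and few points have small corners.

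*Proof of the upper bound in Theorem 1.1.* Fix $h\in H_d$ and $r>0$. The points reaching a given leaf of $h$ form a box $A$, that is, a product of integer intervals. Given such a box, a set $I$ of $d$ coordinates and signs $\sigma\in\{\pm1\}^I$, define the *corner* of $x\in A$ by

$$
Q(x)=\{z\in A:\ \sigma_iz_i\le\sigma_ix_i\text{ for all }i\in I\}.
$$

There are at most $2^d\cdot\binom Dd\cdot2^d$ triples $(A,I,\sigma)$.

**Every $x\in\operatorname{DIS}(B(h,r))$ has $|Q(x)|\le r$ for some triple.** Choose $g\in B(h,r)$ with $g(x)\ne h(x)$, and let $A$ be the box of $h$ containing $x$. The leaf of $g$ containing $x$ is defined by at most $d$ inequalities $\sigma_iz_i\le t_i$, on distinct coordinates. Extend these coordinates to a set $I$ of size $d$, with arbitrary extra signs. Each $z\in Q(x)$ then reaches the same leaf as $x$ in both trees. So $g$ and $h$ differ on all of $Q(x)$, and $|Q(x)|\le r$.

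**For each triple, at most $r(1+\ln w)^{d-1}$ points have $|Q(x)|\le r$.** After permuting, reflecting and translating coordinates, we may take $I=[d]$, all signs positive, and $A=[a_1]\times\dots\times[a_D]$ with $a_i\le w$. Then $|Q(x)|=Mx_1\cdots x_d$, where $M=a_{d+1}\cdots a_D$. Given $x_1,\dots,x_{d-1}$, there are at most $r/(Mx_1\cdots x_{d-1})$ choices of $x_d$, and $M$ choices of the remaining coordinates. The count is therefore at most

$$
\sum_{x_1,\dots,x_{d-1}\in[w]}\frac{r}{x_1\cdots x_{d-1}}\le r(1+\ln w)^{d-1}.
$$

Summing over the triples and dividing by $r$ gives the bound. ∎

We now express this bound in terms of $n$. Put $\ell=1+\ln w\le3\ln w$. Since $\binom Dd\le D^d/d!$,

$$
2^d\ell\,\theta\le\frac{(8D\ell)^d}{d!}\le\frac{24^d}{d!}\ln^dn\le e^{24}\ln^dn .
$$

Every tree in $H_d$ can be padded to a complete tree of depth $d$. Each internal node has at most $Dw$ possible tests, and each leaf has two possible labels. Hence $\ln|H_d|\le2^d\ln(2Dw)\le2^d\ell\ln(eD)$, and so

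$$
\theta=O(\ln^dn),\qquad \theta\ln|H_d|=O\big(\ln^d(n)\ln(eD)\big).\tag{2}
$$

The logarithm saved in Theorem 1.1 thus pays for a union bound over all trees. This is why we never need their VC dimension.

The lower bound in Theorem 1.1 plays no part in the main theorem and is proved in Appendix C.

## 4 A Multiplicative-Error Algorithm

**Algorithm Intuition.** Each round moves to the classifier that looks best in a ball around the current one, and then halves the radius. We make no attempt to keep $h^*$ in the ball. It can drop out only when the radius is already $O(\eta)$, and all later rounds together then lose only $O(\epsilon\eta)$.

> **Algorithm 1: Shrinking Balls**
>
> 1. Set $K=\lfloor\log_2n\rfloor+1$, $\alpha=\epsilon/10$, $m=\lceil8\theta\alpha^{-2}\ln(K|H|/\delta)\rceil$ and $r_k=n/2^k$. Pick any $h_0\in H$.
> 2. For $k=0,\dots,K-1$:
>    - Query $m$ independent uniform points of $\operatorname{DIS}(B(h_k,r_k))$, or none if this set is empty.
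>    - Let $h_{k+1}$ be a member of $B(h_k,r_k)$ with the fewest mistakes on this sample.
> 3. Return $h_K$.

Any upper bound on $\theta$ may be used in its place.

### 4.1 A Single Round

**Lemma 4.1.** *Conditionally on the earlier rounds, with probability greater than $1-\delta/K$,*

$$
\operatorname{err}(h_{k+1})\le\min_{f\in B(h_k,r_k)}\operatorname{err}(f)+\alpha r_k.\tag{3}
$$

*Proof.* Write $r=r_k$, $B=B(h_k,r)$ and $U=\operatorname{DIS}(B)$. If $U$ is empty, then $B=\{h_k\}$ and (3) holds. Otherwise, let $f$ have least error in $B$, and consider any $g\in B$ with $\operatorname{err}(g)>\operatorname{err}(f)+\alpha r$. For uniform $x\in U$, put

$$
Z=\mathbb I(g(x)\ne y(x))-\mathbb I(f(x)\ne y(x)).
$$

The classifiers $f$ and $g$ differ on at most $2r$ points, all in $U$. Hence $\mathbb EZ>\alpha r/|U|$ and $\mathbb EZ^2\le2r/|U|$. Using $e^{-u}\le1-u+u^2$ for $|u|\le1$, and then $|U|\le\theta r$, we get

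$$
\mathbb E\,e^{-\alpha Z/4}\le1-\Big(\frac{\alpha^2}4-\frac{\alpha^2}8\Big)\frac r{|U|}\le e^{-\alpha^2/(8\theta)}.
$$

The algorithm can select $g$ only if the $m$ sampled values of $Z$ have sum at most $0$. By Markov's inequality, this has probability at most $e^{-m\alpha^2/(8\theta)}\le\delta/(K|H|)$. There are fewer than $|H|$ such classifiers $g$. ∎

### 4.2 Correctness and Label Complexity

*Proof of Theorem 1.2.* The algorithm makes at most $Km$ queries. With probability greater than $1-\delta$, inequality (3) holds in every round. Assume that it does.

Let $k\le K$ be the largest index with $h^*\in B(h_k,r_k)$. One exists because $r_0=n$. If $k=K$, then $h_K=h^*$, because $r_K<1$.

Otherwise, (3) gives $\operatorname{err}(h_{k+1})\le\eta+\alpha r_k$. Since $h^*$ is outside the next ball, the triangle inequality gives

$$
\frac{r_k}2<\operatorname{dist}(h_{k+1},h^*)\le\operatorname{err}(h_{k+1})+\eta\le2\eta+\frac{r_k}{10}.
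$$

Thus $r_k<5\eta$. Every ball contains its center, so by (3) each later round $j$ raises the error by at most $\alpha r_j$. Therefore

$$
\operatorname{err}(h_K)\le\eta+\alpha\sum_{j\ge k}r_j\le\eta+2\alpha r_k\le(1+\epsilon)\eta.\qquad∎
$$

*Proof of Corollary 1.3.* Counting stumps gives $|H_d|\ge D(w-1)+1\ge K$. So Theorem 1.2 uses $O\big(\epsilon^{-2}\ln(n)\,(\theta\ln|H_d|+\theta\ln\frac1\delta)\big)$ queries. Now apply (2). ∎

This completes the proof of the main theorem.

### 4.3 The Original Elimination Algorithm

The bound (1) is stated in [SM] for the following algorithm, so we prove it for that algorithm as well. Put $\gamma=1/(16\theta)$ and $\operatorname{radius}(V)=\min_{h\in V}\max_{g\in V}\operatorname{dist}(g,h)$. The sample sizes $m_1$ and $m_2$ are given in Appendix A.

> **Algorithm 2: Elimination [SM]**
>
> 1. Set $V=H$ and $r=n$.
> 2. While $|V|>1$:
>    - Query $m_1$ random points of $U=\operatorname{DIS}(V)$. Let $\hat e(g)$ be the error rate of $g$ on them.
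>    - Set $V'=\{g\in V:\hat e(g)-\gamma\le\min_{f\in V}\hat e(f)+\gamma\}$ and $r'=\operatorname{radius}(V')$.
>    - If $r'>r/2$, query a new sample of $m_2$ random points of $U$, and return a member of $V$ with the fewest mistakes on it.
>    - Set $V=V'$ and $r=r'$.
> 3. Return the remaining member of $V$.

Let $V_H$ be the VC dimension of $H$. As is customary, $\ln\theta$ and $\ln(\theta/\epsilon)$ are taken to be at least $1$ in sample bounds.

**Theorem 4.2 ([SM], Theorem 1.2 and Corollary 1.3).** *With probability greater than $1-\delta$, Algorithm 2 returns a $(1+\epsilon)$-approximate classifier. It uses*

$$
O\!\left(\ln(n)\,\theta^2\Big(V_H\ln\theta+\ln\frac{\ln n}\delta\Big)+\frac{\theta^2}{\epsilon^2}\Big(V_H\ln\frac\theta\epsilon+\ln\frac1\delta\Big)\right)\tag{4}
$$

*queries. For $H=H_d$, this is within the bound (1).*

The proof, in Appendix B, keeps the idea of [SM] that a radius which fails to halve certifies a large optimal error. With errors measured as counts, this is the same triangle inequality as in Section 4.2.

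## 5 Conclusion

The polylogarithmic label complexity of decision trees on a grid follows from a count of corners, a Chernoff bound and a geometric series. The same argument improves the query bound and determines the power of $\ln n$ in the disagreement coefficient. For general classes, Theorems 1.2 and 4.2 are incomparable: the first is linear in $\theta$, while the second depends on $V_H$ and keeps $\ln n$ apart from $\epsilon^{-2}$. We have not addressed running time, and we do not know whether the exponent $d+1$ in Corollary 1.3 is necessary for $d\ge2$.

## Appendix Outline

Appendix A fixes the sample sizes of Algorithm 2, and Appendix B proves Theorem 4.2. Appendix C proves the lower bound in Theorem 1.1. Corollary 1.3 uses none of them.

## A Error Bounds for Algorithm 2

Since (4) is phrased in terms of VC dimension, its proof uses the classical uniform convergence theorem, as [SM] do.

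**Theorem A.1 (Vapnik and Chervonenkis; see Anthony and Bartlett, 1999, Chapter 4).** *There is an absolute constant $C$ with the following property. Let $V_H\ge1$ and $\tau,\beta\in(0,\frac12]$. Draw at least $C\tau^{-2}(V_H\ln\frac1\tau+\ln\frac1\beta)$ independent labeled examples from any distribution. With probability greater than $1-\beta$, every member of $H$ has sample error rate within $\tau$ of its true error rate.*

Let $m_1$ be this sample size for $(\tau,\beta)=(\gamma,\ \delta/(2\log_22n))$, and let $m_2$ be the size for $(\epsilon\gamma,\ \delta/2)$. These are the sizes in [SM], up to their unspecified absolute constants.

The pseudocode of [SM] samples without replacement, which changes only $C$. If the sample size $m$ is at least $|U|$, all of $U$ is queried. Otherwise, extend the set of $m$ independent draws uniformly at random to an $m$-subset $T\subseteq U$. Then $T$ is uniform, and given $T$, each draw is uniform on $T$. Let $\Phi\le1$ be the largest deviation for the independent draws. The largest deviation on $T$ is at most

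$$
\mathbb E[\Phi\mid T]\le\tau/2+\Pr[\Phi>\tau/2\mid T].
$$

By Theorem A.1 with parameters $(\tau/2,\beta\tau/2)$ and Markov's inequality, this exceeds $\tau$ with probability less than $\beta$.

## B Proof of Theorem 4.2

**Label complexity.** At the start of each iteration, $V$ lies in a ball of radius $r$. Hence $|U|\le\theta r$, and $r\ge1$ because $|V|>1$. The value of $r$ starts at $n$ and at least halves between iterations, so there are at most $\log_22n$ iterations. The total is at most $m_1\log_22n+m_2$ queries, which gives (4).

**Correctness.** Let $e(g)$ be the error rate of $g$ on the current set $U$. With probability greater than $1-\delta$, all samples of size $m_1$ estimate these rates within $\gamma$, and the sample of size $m_2$ does so within $\epsilon\gamma$. Assume this event.

Suppose that $h^*\in V$, as is true initially. The members of $V$ agree outside $U$, so $h^*$ minimizes $e$ over $V$, and every $g\in V$ satisfies

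$$
\operatorname{err}(g)-\eta=|U|\big(e(g)-e(h^*)\big)\le\theta r\big(e(g)-e(h^*)\big).\tag{5}
$$

For every $f\in V$ we have $\hat e(h^*)-\gamma\le e(h^*)\le e(f)\le\hat e(f)+\gamma$, so $h^*\in V'$. By induction $h^*$ is never removed, and step 3, if reached, returns it.

Every $g\in V'$ has $e(g)\le e(h^*)+4\gamma$, so (5) gives $\operatorname{err}(g)\le\eta+r/4$. By the triangle inequality,

$$
r'\le\max_{g\in V'}\operatorname{dist}(g,h^*)\le2\eta+r/4 .
$$

If $r'>r/2$, it follows that $r<8\eta$. The classifier $g$ returned in that case has $e(g)\le e(h^*)+2\epsilon\gamma$. By (5), its error is at most $\eta+\epsilon r/8\le(1+\epsilon)\eta$.

**Decision trees.** Every finite class has $V_H\le\log_2|H|$. So (2) gives $\theta^2=O(\ln^{2d}n)$ and $\theta^2V_H=O(\ln^{2d}(n)\ln(eD))$. Since also $\ln\theta\le\ln n$, the bound (4) becomes

$$
O\!\left(\ln^{2d+2}(n)\Big(\ln(eD)+\ln\tfrac1\delta\Big)+\frac{\ln^{2d}n}{\epsilon^2}\Big(\ln(eD)\ln\tfrac{\ln^dn}\epsilon+\ln\tfrac1\delta\Big)\right),
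$$

which is within (1). ∎

## C Proof of the Lower Bound in Theorem 1.1

Take the constant tree $h=0$ and the radius $r=w^{D-d+1}$. Let $x\in[w]^D$ satisfy $x_1\cdots x_d\le w$. The indicator of $\{z:z_i\le x_i\text{ for all }i\le d\}$ belongs to $H_d$. It equals $1$ at $x$, and on at most $r$ points in all. Hence $x\in\operatorname{DIS}(B(h,r))$.

To count these points, write $p=x_1\cdots x_{d-1}$. For each tuple $(x_1,\dots,x_{d-1})$ with $p\le w$, there are $\lfloor w/p\rfloor\ge w/(2p)$ choices of $x_d$ and $w^{D-d}$ choices of the remaining coordinates. Dividing by $r$ gives

$$
2\theta\;\ge\sum_{x_1\cdots x_{d-1}\le w}\frac1{x_1\cdots x_{d-1}}\;\ge\int_{\substack{t_i\ge1\\ t_1\cdots t_{d-1}\le w}}\frac{dt}{t_1\cdots t_{d-1}}\;=\;\frac{(\ln w)^{d-1}}{(d-1)!}.
$$

The second inequality comes from rounding each $t_i$ down. The substitution $u_i=\ln t_i$ turns the integral into the volume of a simplex. For $d=1$, the sum and the integral both equal $1$.

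Finally, $(D/d)^{d-1}\le\binom Dd\le2^D$, so $(\ln w)^{d-1}\ge2^{-D}(\ln n/d)^{d-1}$. Thus $\theta\ge\frac c2\ln^{d-1}n$. Since $w\ge2$, we have $0\le c'\le2\ln n$, so $|\ln n-c'|\le\ln n$. Therefore $\theta\ge\frac c2(\ln n-c')^{d-1}$. ∎
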